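# Filling In Empty Values: A Sharp Kirszbraun Theorem for Convex-Valued Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks what it costs to remove the empty values that Al-Shemas and Billups admit in set-valued quasi-variational inequalities. A mapping on a Hilbert space that has closed convex values and is Lipschitz with constant $k$ on its nonempty effective domain extends to the whole space with nonempty closed convex values and constant $\sqrt e\,k$. The factor $\sqrt e$ is optimal in infinite dimensions, where the optimal factor for filling in a single value is $\sqrt2$. For closed values that need not be convex, the optimal factor lies between $2.9$ and $6.6$ in every dimension at least two.

## 1 Introduction

Iterative methods for set-valued variational inclusions usually require data that have nonempty values and are Lipschitz in the Hausdorff metric; see, for example, [6]. Al-Shemas and Billups [1] objected to the first requirement. Let $H$ be a real Hilbert space, let $S,T,G:H\to2^H$, $p:H\to H$ and $N:H\times H\to H$ be given, and let $A(\cdot,z)$ be maximal monotone for each $z$. Their problem is to find $u\in H$, $x\in S(u)$, $y\in T(u)$ and $z\in G(u)$ with

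$$0\in N(x,y)+A(p(u),z).\tag{1}$$

They allow empty and unbounded values, and they shorten the steps of their algorithm to keep it inside the effective domains.

The Hausdorff distance from a nonempty set to the empty set is infinite. The Lipschitz hypothesis of [1, Theorem 4.5] therefore admits empty values only when it is restricted to the effective domain. Is a problem with empty values then just the restriction of a problem without them? The convergence condition in [1] bounds the Lipschitz constants, so we need to know *by what factor these constants must grow when the empty values are filled in*.

For single-valued mappings the factor is $1$, by the theorem of Kirszbraun and Valentine [7, 11]. For sets it is larger. Let $f_1,\dots,f_n$ be the standard basis of $\mathbb R^n$, and define $F$ only at these points, by

$$F(f_i):=\{y\in[0,1]^n\mid y_i=1\}.\tag{2}$$

The Lipschitz constant is $1/\sqrt2$. Suppose that a set lies at Hausdorff distance less than $L\le1$ from every $F(f_i)$. It then contains a point $y$ with $\|y-f_1\|<L$ and $y_i>1-L$ for all $i$, so $(n-1)(1-L)^2<L^2$. Thus filling in the origin alone multiplies the constant by at least $\sqrt2-o(1)$.

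Bressan and Cortesi [4] showed that some loss is unavoidable, and that a factor $7n$ suffices for mappings from a subset of a Hilbert space to compact convex subsets of $\mathbb R^n$. For bounded closed convex values and arbitrary metric domains, Lindenstrauss [9] obtained the factor $12$, and Przesławski and Yost [10] obtained $8$. Kovalev [8] recently found the sharp factors for arbitrary metric domains: $2e$ for Banach targets and $\sqrt{8e}\approx4.66$ for Hilbert targets. His extremal domains are metric trees, so his result leaves open the Kirszbraun setting, in which both spaces are Hilbert spaces.

This paper shows that for closed convex values, bounded or not, the sharp dimension-free factor in that setting is $\sqrt e\approx1.65$. For a single new point it is $\sqrt2$. For the class of all closed sets, which is the class used in [1], we prove the bounds $2.9$ and $6.6$.

Our treatment of convex values is closest to [8]. The reduction to trees is taken from [5, 8], and the heights on a tree and the polytopes in the sharpness proof have counterparts in [8]. The passage from weighted quadratic inequalities to Lipschitz bounds is in the spirit of Ball [2]. The new ingredients are an explicit delay scheme, a variance inequality for trees placed in Hilbert space, and a Euclidean placement of the extremal domain. The upper bound for nonconvex values uses a different construction. The lower bound for them uses the classical "lady in the lake" pursuit strategy [3].

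## 2 Preliminaries

As in [1], write $\operatorname{dist}(y\mid\Lambda):=\inf_{v\in\Lambda}\|y-v\|$, $\operatorname{dom}F:=\{u\mid F(u)\ne\emptyset\}$ and

$$M(\Gamma,\Lambda):=\max\Big\{\sup_{y\in\Gamma}\operatorname{dist}(y\mid\Lambda),\ \sup_{y\in\Lambda}\operatorname{dist}(y\mid\Gamma)\Big\}.$$

We say that $F:H\to2^H$ has *constant* $k>0$ if its values are closed, $D:=\operatorname{dom}F$ is nonempty, and

$$M(F(a),F(b))\le k\|a-b\|\qquad\text{for all }a,b\in D.$$

A *completion* of $F$ is a mapping $\tilde F$ that has nonempty closed values everywhere and agrees with $F$ on $D$.

By scaling the values, we may take $k=1$ when proving upper bounds. Those proofs never use that the domain and the values lie in the same Hilbert space. We use freely that the distance to a convex set is a convex function and that bounded closed convex subsets of $H$ are weakly compact.

## 3 Tracking Algorithm

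Throughout this section $F$ has convex values and constant $1$. The algorithm in [1] follows a selection of each mapping along one sequence of iterates. A completion must allow this along all branches of a tree at once.

A *test at $u$* is a finite rooted tree with at least one edge, together with a point $u_\nu\in H$ for each vertex $\nu$. The root $o$ has $u_o=u$, and every leaf (childless vertex) $\omega$ has $u_\omega\in D$. The parent of $\nu$ is denoted $\nu^-$. A *selection* is a family $(y_\nu)$ in $H$ with $y_\omega\in F(u_\omega)$ at every leaf, and it *starts* at $y_o$. It is an *$L$-tracking* if

$$\|y_\nu-y_{\nu^-}\|\le L\|u_\nu-u_{\nu^-}\|\qquad\text{for all }\nu\ne o.$$

**Lemma 3.1** (cf. [8, Proposition 3.1]) *Suppose that for every $a\in D$ and $y_0\in F(a)$, every test at $a$ has an $L$-tracking starting at $y_0$. Then $F$ has a convex-valued completion with constant $L$.*

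**Proof** The starting points of the $L$-trackings of a given test form a convex set, which is closed by weak compactness. Let $\tilde F(u)$ be the intersection of these sets over all tests at $u$. For $a\in D$, the hypothesis gives $F(a)\subset\tilde F(a)$. The one-edge test with both ends at $a$ gives the reverse inclusion.

Let $y\in\tilde F(u)$ and $v\in H$. Given finitely many tests at $v$, identify their roots and attach a new root at $u$. The resulting test has an $L$-tracking starting at $y$. Hence the given tests have a common starting point in the closed ball of radius $L\|u-v\|$ about $y$. By weak compactness, this ball meets $\tilde F(v)$. This proves the Lipschitz bound, and taking $u\in D$ shows that $\tilde F(v)\ne\emptyset$. □

A *clock* on a test consists of a probability $P$ on the leaves, with all masses positive, and heights $h_\nu$ that decrease strictly along edges, from $1$ at the root to $0$ at every leaf. Let $P(\nu)$ be the mass of the leaves at or below $\nu$, and define

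$$\mathcal E(y):=\sum_{\nu\ne o}P(\nu)\,\frac{\|y_\nu-y_{\nu^-}\|^2}{h_{\nu^-}-h_\nu}.$$

**Lemma 3.2** *Fix a test and a point $y_0$. Suppose that for every clock, some selection starting at $y_0$ satisfies $\mathcal E(y)\le L^2\mathcal E(u)$. Then there is an $L$-tracking starting at $y_0$.*

**Proof** Let $K$ be the set of vectors $(s_\nu)_{\nu\ne o}$ for which some selection starting at $y_0$ satisfies $\|y_\nu-y_{\nu^-}\|^2\le s_\nu$ for all $\nu\neq o$. This set is nonempty, convex, closed, and stable under increasing coordinates. If the conclusion fails, strict separation gives weights $c_\nu\ge0$ with

$$\inf_{s\in K}\sum c_\nu s_\nu>L^2\sum c_\nu\|u_\nu-u_{\nu^-}\|^2.\tag{3}$$

Since $s\ge0$ on $K$, we may increase the weights slightly and assume that all are positive.

Let $h$ minimize $\sum c_\nu(h_{\nu^-}-h_\nu)^2$ subject to $h_o=1$ and $h=0$ on the leaves. Put $i_\nu:=c_\nu(h_{\nu^-}-h_\nu)$. At each vertex other than the root and the leaves, $i_\nu$ is the sum of the values of $i$ at its children. The maximum principle gives $h>0$ off the leaves. Hence $i$ is positive at the leaves, and so everywhere. Normalizing $i$ gives a clock for which $c_\nu$ is a fixed multiple of $P(\nu)/(h_{\nu^-}-h_\nu)$. Then (3) contradicts the hypothesis. □

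Fix a test at a point $u_o\in D$, a point $y_0\in F(u_o)$ and a clock. Put $t_\nu:=-\log h_\nu\in[0,\infty]$. At time $t\ge0$, the *current edge* of a leaf is the edge $(\nu^-,\nu)$ on its path with $t_{\nu^-}\le t<t_\nu$. Let $E$ denote expectation under $P$, and let $E_t$ denote conditional expectation given the current edge. A function of the leaf and of time is *adapted* if its value at time $t$ depends only on the current edge.

For a leaf $\omega$, write $b:=u_\omega$, and let $\Pi$ be the projection onto $F(b)$. The following scheme is run for all leaves simultaneously.

**Algorithm 1**

**Step 0** Set $z(t)=y_0$ for $t<0$, $q(0)=\Pi y_0$, $w(0)=y_0$, and $n=0$.

**Step 1** On $[n,n+1]$, solve for $q$ and define $z$ by

$$\dot q(t)=\Pi z(t-1)-q(t),\qquad z(t)=E_t\,q(t).\tag{4}$$

**Step 2** On the same interval, solve for $w$ and define $y$ by

$$\dot w(t)=z(t)+z(t-1)-2w(t),\qquad y(t)=\frac12\Big(w(t)+\int_{t-1}^t z(s)\,ds\Big).\tag{5}$$

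**Step 3** Increase $n$ by one and go to Step 1.

**Discussion** The delayed terms are known from the preceding interval, so each step solves a linear equation. The function $z$ is piecewise continuous, and $q,w,y$ are continuous and piecewise $C^1$. The functions $z,w,y$ are adapted, and

$$y(0)=y_0,\qquad \dot y=z-w.\tag{6}$$

Moreover, $q(t)=e^{-t}\Pi y_0+\int_0^te^{s-t}\,\Pi z(s-1)\,ds$ is an average of points of $F(b)$. Hence $q(t)\in F(b)$.

## 4 Extension and Sharpness Theorems

This section treats convex values first, then arbitrary closed values, and finally problem (1). The following lemma contains the Hilbert geometry of the domain.

**Lemma 4.1** *Let $V(t):=E\|b-E_tb\|^2$. Then*

$$E\|b-u_o\|^2+\int_0^\infty e^tV(t)\,dt\le\mathcal E(u).$$

**Proof** On the current edge $(\nu^-,\nu)$, let $u(t)$ move from $u_{\nu^-}$ to $u_\nu$ as an affine function of $e^{-t}$. Then $u$ and $\dot u$ are adapted, $\|b-u(t)\|=O(e^{-t})$, and $E\int_0^\infty e^t\|\dot u\|^2dt=\mathcal E(u)$. Conditioning on the current edge gives

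$$\begin{aligned}
\frac d{dt}\big(e^tE\|b-u\|^2\big)&=e^tE\big(\|b-u\|^2-2\langle b-u,\dot u\rangle\big)\\
&=e^t\big(V+E\|E_tb-u-\dot u\|^2-E\|\dot u\|^2\big).
\end{aligned}$$

Drop the middle term and integrate over $[0,\infty)$. □

**Theorem 4.2** *Every convex-valued mapping $F:H\to2^H$ with constant $k$ has a convex-valued completion with constant $\sqrt e\,k$.*

**Proof** Take $k=1$. By Lemmas 3.1 and 3.2, it suffices to show that Algorithm 1 produces a selection with $\mathcal E(y)\le e\,\mathcal E(u)$. Define

$$r:=q-w,\qquad \varepsilon(t):=\Pi z(t)-z(t).$$

By (4)–(6), $\dot r=\varepsilon(t-1)-r-\dot y$ and $E_tr=\dot y$. In particular, $E\langle r,\dot y\rangle=E\|\dot y\|^2$. Therefore

$$\begin{aligned}
\frac d{dt}\big(e^tE\|r\|^2\big)&=e^tE\big(2\langle r,\varepsilon(t-1)\rangle-\|r\|^2-2\|\dot y\|^2\big)\\
&\le e^tE\big(\|\varepsilon(t-1)\|^2-2\|\dot y\|^2\big).
\end{aligned}\tag{7}$$

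For $t<0$ we have $\varepsilon(t)=r(0)$, and $\|r(0)\|\le\|b-u_o\|$. For $t\ge0$, the point $z(t)$ is an average of points of the sets $F(b')$, where $b'$ is a conditionally independent copy of $b$ given the current edge. By convexity of $\operatorname{dist}(\cdot\mid F(b))^2$,

$$E\|\varepsilon(t)\|^2\le E\|b-b'\|^2=2V(t).$$

Integrating (7) over $[0,\tau]$ and applying Lemma 4.1, we obtain

$$\begin{aligned}
e^\tau E\|r(\tau)\|^2+2E\int_0^\tau e^t\|\dot y\|^2dt
&\le e\,E\|b-u_o\|^2+2e\int_0^\infty e^tV(t)\,dt\\
&\le2e\,\mathcal E(u).
\end{aligned}\tag{8}$$

Thus $r(t)\to0$. By the Cauchy–Schwarz inequality $\dot y$ is integrable, so $y(t)$ has a limit $y(\infty)$.

For large $t$ the current edge determines the leaf, and so $z(t)=q(t)\in F(b)$. Consequently, for large $t$,

$$y(t)+\tfrac12r(t)=\tfrac12\Big(q(t)+\int_{t-1}^tz(s)\,ds\Big)\in F(b).$$

It follows that $y(\infty)\in F(b)$.

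Put $y_\nu:=y(t_\nu)$, evaluated at any leaf at or below $\nu$. The choice of leaf is immaterial because $y$ is adapted and continuous. This defines a selection starting at $y_0$, and

$$\|y_\nu-y_{\nu^-}\|^2\le(h_{\nu^-}-h_\nu)\int_{t_{\nu^-}}^{t_\nu}e^t\|\dot y\|^2dt.$$

Summing over the edges and using (8) gives $\mathcal E(y)\le e\,\mathcal E(u)$. □

The factor cannot be lowered, even if the completion may have nonconvex values.

**Theorem 4.3** *Let $n\ge3$. In every Hilbert space of sufficiently large dimension, there is a mapping with finite domain, polytope values and constant $e^{-1/2}$ such that no completion has a constant less than $1-14/\log n$. In every infinite-dimensional Hilbert space, there is a mapping with compact convex values and constant $e^{-1/2}$ such that no completion has a constant less than $1$.*

**Proof** Consider words $\omega=(\omega_2,\dots,\omega_n)$ in an alphabet of $n^2$ letters. Choose an orthonormal family containing one vector $f_{\omega,j}$ for each $j\in\{1,\dots,n+1\}$ and each prefix $(\omega_2,\dots,\omega_{\min(j,n)})$. The prefix is empty for $j=1$. For $1\le i\le n$, define

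$$g_{\omega,i}:=\sum_{j=1}^if_{\omega,j},\qquad u_{\omega,i}:=\sum_{m=2}^i\frac{g_{\omega,m}}{m(m-1)},\qquad a_\omega:=u_{\omega,n}+\frac{g_{\omega,n}}n+\frac{f_{\omega,n+1}}{\sqrt n}.$$

The coefficient of $f_{\omega,j}$ in $a_\omega$ is $1$ for $j=1$ and $1/(j-1)$ for $2\le j\le n$. Let $Q$ be the box of all combinations of the family with coefficients in $[0,\log n]$. Define $F$ only at the points $a_\omega$, by

$$F(a_\omega):=\{y\in Q\mid\langle y,g_{\omega,i}\rangle\ge\log i\ \text{ for }1\le i\le n\}.$$

This polytope contains $\sum_{j\le n}f_{\omega,j}/j$.

We first check the constant. If $\omega$ and $\omega'$ first differ at position $l+1$, then

$$\|a_\omega-a_{\omega'}\|^2=2\Big(\sum_{m=l}^{n-1}\frac1{m^2}+\frac1n\Big)\ge\frac2l.$$

Put $\phi(s):=\min\{1/(el),1/s\}$ and $x:=\sum_{j\le n}\big(\int_{j-1}^j\phi\big)f_{\omega',j}$. Then

$$\|x\|^2\le\int_0^\infty\phi^2=\frac2{el},\qquad\langle x,g_{\omega',i}\rangle=\int_0^i\phi\ge\log\frac il.$$

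Let $y\in F(a_\omega)$. It satisfies the inequalities for $\omega'$ with $i\le l$. For $i>l$, nonnegativity of its coefficients gives $\langle y,g_{\omega',i}\rangle\ge\log l$. Hence $y+x$ satisfies all the inequalities for $\omega'$.

Now reduce to $\log n$ every coefficient of $y+x$ that exceeds $\log n$. The inequalities survive, because one such coefficient suffices for any inequality in which it appears. The result lies in $F(a_{\omega'})$ and is within $\|x\|$ of $y$. Thus $F$ has constant $e^{-1/2}$.

Suppose that a completion $\tilde F$ has a constant less than $L\le1$. Each $a_\omega$ has norm at most $2$, and each value of $F$ contains a point of norm at most $2$. Hence there is $y_1\in\tilde F(0)$ with $\|y_1\|\le4$.

We choose the letters of $\omega$ and points $y_i\in\tilde F(u_{\omega,i})$ inductively. Given $y_{i-1}$, Bessel's inequality provides a letter $\omega_i$ with $\langle y_{i-1},f_{\omega,i}\rangle\le\|y_{i-1}\|/n$. We then choose $y_i$ with

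$$\|y_i-y_{i-1}\|\le L\|u_{\omega,i}-u_{\omega,i-1}\|=\frac L{\sqrt i\,(i-1)}.$$

These bounds sum to less than $3$, so $\|y_i\|\le7$ throughout. Since $\|g_{\omega,i}\|=\sqrt i$,

$$\langle y_i,g_{\omega,i}\rangle\le\langle y_{i-1},g_{\omega,i-1}\rangle+\frac7n+\frac L{i-1}.$$

Finally, choose $y\in F(a_\omega)$ with $\|y-y_n\|\le L\sqrt{2/n}$. Then

$$\log n\le\langle y,g_{\omega,n}\rangle\le4+7+L(1+\log n)+\sqrt2\,L<14+L\log n.$$

This proves the first assertion.

For the second, place all these examples in $H$ and translate their domains successively. Move the $n$th domain so far that its distance from the earlier ones exceeds $\sqrt e$ times the diameter of the union of the boxes used so far. The combined mapping has constant $e^{-1/2}$. After a translation, each of its completions is a completion of the $n$th example, for every $n$. □

In Kirszbraun's theorem, one new point and the whole space have the same cost. Here the costs differ.

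**Theorem 4.4** *Let $F$ have convex values and constant $k$, and let $u\notin D$. Then $F$ has a convex-valued extension to $D\cup\{u\}$ with constant $\sqrt2\,k$. No smaller factor works in all finite dimensions, or in any infinite-dimensional $H$.*

**Proof** Take $k=1$, and assign to $u$ the closed convex set

$$\Lambda:=\{y\mid\operatorname{dist}(y\mid F(b))\le\sqrt2\,\|u-b\|\ \text{ for all }b\in D\}.$$

We must show that every $y_0\in F(a)$, $a\in D$, is within $\sqrt2\,\|u-a\|$ of $\Lambda$. By weak compactness it suffices to treat finitely many points $b$. Apply Lemma 3.2 to the test with root at $a$, one child at $u$, and these points as its grandchildren.

Fix a clock, and let $1-s$ be the height of the middle vertex. Put $V:=E\|b-Eb\|^2$ and $B:=E\|b-a\|^2=\|Eb-a\|^2+V$. Then

$$\mathcal E(u)=\frac{\|u-a\|^2}s+\frac{\|Eb-u\|^2+V}{1-s}\ge\|Eb-a\|^2+\frac V{1-s}=B+\frac{sV}{1-s}.$$

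Let $z:=E\,\Pi y_0$. Select $y:=(1-s)y_0+sz$ at the middle vertex and $\Pi y$ at each leaf. Convexity gives $\|z-y_0\|^2\le B$ and $E\|\Pi y-y\|^2\le(1-s)B+2sV$. Hence

$$\mathcal E(y)\le sB+B+\frac{2sV}{1-s}\le2\,\mathcal E(u).$$

Sharpness follows from example (2). □

Averaging is unavailable for nonconvex values. We instead take a union of enlarged values, each of which is absorbed by another before it leaves the union.

**Theorem 4.5** *Every mapping $F:H\to2^H$ with constant $k$ has a completion with constant $6.6\,k$. If $\dim H\ge2$, there is such a mapping for which no completion has constant $2.9\,k$.*

**Proof** Take $k=1$. The nonempty closed sets are complete under $M$, so we may assume that $D$ is closed. Put $L:=6.6$, $R:=1/\sqrt6$ and $d(u):=\operatorname{dist}(u\mid D)$. For $a\in D$, define

$$g_a(u):=\frac{27u+a}{28},\qquad W_a:=\{u\mid d(g_a(u))>R\|g_a(u)-a\|\},$$

and let $\ell_a(u):=\operatorname{dist}(u\mid H\setminus W_a)$. We have $|d(g_a(u))-d(u)|\le\|u-a\|/28$ and $\frac13<\frac{27R-1}{28}<\frac{27R+1}{28}<\frac12$. Hence

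$$\|u-a\|<2d(u)\ \Longrightarrow\ u\in W_a\ \Longrightarrow\ \|u-a\|<3d(u).\tag{9}$$

Thus the open sets $W_a$ cover $H\setminus D$ and miss $D$, and $\ell_a\le d$.

We claim that for every $u\in\partial W_a\setminus D$ there is $a'\in D$ with

$$d(u)/3\le\|a-a'\|\le L\,\ell_{a'}(u).\tag{10}$$

By translating and dilating, we may assume $g_a(u)=0$ and $\|a\|=1$. Then $d(0)=R$ and $u=-a/27$. Choose $a'\in D$ with $\varrho:=\|a'\|^2$ close to $1/6$. Then $\|a-a'\|\ge1/2\ge d(u)/3$.

Let $\|u'-u\|\le\|a-a'\|/L$, and put $x:=g_{a'}(u')$. We have

$$28\,(x-a'/7)=27(u'-u)-(3a'+a),\qquad\|3a'+a\|^2+3\|a'-a\|^2=12\varrho+4.$$

The Cauchy–Schwarz inequality gives $784\,\|x-a'/7\|^2\le(1+243/L^2)(12\varrho+4)$. Consequently,

$$\begin{aligned}
(\|x\|+R\|x-a'\|)^2&\le2\|x\|^2+\tfrac13\|x-a'\|^2=\tfrac73\|x-a'/7\|^2+\tfrac27\varrho\\
&\le\frac{(1+243/L^2)(3\varrho+1)}{84}+\frac{2\varrho}7.
\end{aligned}$$

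At $\varrho=1/6$ the last expression is less than $1/6$, because $L^2>729/17$. It remains so for $\varrho$ close enough to $1/6$. Then $d(x)\ge R-\|x\|>R\|x-a'\|$, so $u'\in W_{a'}$. This proves (10).

Write $F_r(a):=\{y\mid\operatorname{dist}(y\mid F(a))\le r\}$, and note that $M(F_r(a),F_s(a))\le|r-s|$. Set $\tilde F=F$ on $D$, and for $u\notin D$ define

$$\tilde F(u):=\operatorname{cl}\bigcup_{a:\,u\in W_a}F_{L\ell_a(u)}(a).$$

Suppose that the segment $[u,v]$ misses $D$. Let $u\in W_a$ and $y\in F_{L\ell_a(u)}(a)$. If the segment stays in $W_a$, then $\operatorname{dist}(y\mid\tilde F(v))\le L\|u-v\|$, since $\ell_a$ is nonexpansive.

Otherwise, let $u_1$ be its first point outside $W_a$. Then $\operatorname{dist}(y\mid F(a))\le L\|u-u_1\|$. By (10), there is $a'$ with $u_1\in W_{a'}$ and $F(a)\subset F_{L\ell_{a'}(u_1)}(a')$. Repeat the argument from $(u_1,a')$. By (10), successive exits are at least $\min_{[u,v]}d/(3L)>0$ apart, so the process ends. Adding the estimates and using symmetry gives $M(\tilde F(u),\tilde F(v))\le L\|u-v\|$.

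For $b\in D$, (9) and $\ell_a\le d$ give $M(\tilde F(u),F(b))\le(L+4)\|u-b\|$. Hence $\tilde F$ is continuous at the points of $D$. Cutting a segment that meets $D$ at its first and last points in $D$ now proves the bound with constant $L$ for all $u,v$.

For the lower bound, identify a plane in $H$ with $\mathbb C$, and define

$$F(e^{i\theta}):=\theta+2\pi\mathbb Z\subset\mathbb R.$$

This mapping has constant $\pi/2$. Let $\tilde F$ be a completion with constant $\kappa$, so that $\kappa\ge\pi/2$. By projecting its values and taking closures, we may assume that they lie in $\mathbb R$. Along any unit-speed path, each initial value then extends to a $\kappa$-Lipschitz selection $y$ of $\tilde F$. To see this, take nearest points on fine partitions and apply the Arzelà–Ascoli theorem.

Call a radius $r\in(0,1]$ *opposed* if $\theta-y\in\pi+2\pi\mathbb Z$ for some $\theta$ and some $y\in\tilde F(re^{i\theta})$. Every $r<1/\kappa$ is opposed, because circling at that radius makes $\theta-y$ grow without bound. Moving radially to the unit circle shows that every opposed radius is at most $1-\pi/\kappa$. Thus the supremum $r_0$ of the opposed radii lies in $[1/\kappa,1)$.

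For small $\epsilon>0$, start from an opposed configuration with radius exceeding $r_0-\epsilon$, and move radially to radius $r_1:=r_0+\epsilon$. Choose the polar angle so that $\psi:=\theta-y\in(-\pi,\pi)$. Then $|\psi|\ge\pi-2\kappa\epsilon$. Now follow the tangent to the circle of radius $r_1$ until it meets the unit circle, with $\theta$ increasing if $\psi>0$ and decreasing otherwise.

No opposed radius is met on the way, so $\psi$ stays in $(-\pi,\pi)$ and ends at $0$. Hence $y$ travels at least $\pi-2\kappa\epsilon+\arccos r_1$ along a path of length $\sqrt{1-r_1^2}$. Letting $\epsilon\to0$ gives

$$\pi\le\kappa\sqrt{1-r_0^2}-\arccos r_0\le\sqrt{\kappa^2-1}-\arccos(1/\kappa).$$

The second inequality holds because the middle expression decreases in $r_0$ on $[1/\kappa,1]$. The right side increases with $\kappa$ and is less than $3.14$ at $\kappa=4.6$. Therefore $\kappa>4.6>2.9\cdot\pi/2$. □

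We return to problem (1), with the constants of [1]:

- $p$ is strongly monotone and Lipschitz, with constants $\delta$ and $\sigma$.
- $N$ is Lipschitz in its two arguments, with constants $\beta$ and $\xi$.
- $S$ is nowhere empty, has constant $\eta$, and is strongly monotone with respect to the first argument of $N$, with constant $\zeta$.
- For a given $\rho>0$ and every $x$, the map $z\mapsto(I+\rho A(\cdot,z))^{-1}(x)$ is Lipschitz with constant $\lambda$.

If $T$ and $G$ have constants $\gamma$ and $\mu$, the convergence condition used in the proof of [1, Theorem 4.5] is

$$\lambda\mu+\rho\xi\gamma<\theta_0:=1-2\sqrt{1-2\delta+\sigma^2}-\sqrt{1-2\rho\zeta+\rho^2\beta^2\eta^2}.\tag{11}$$

**Corollary 4.6** *Under these assumptions, put $c=\sqrt e$ if $T$ and $G$ have convex values, and $c=6.6$ otherwise. If $c(\lambda\mu+\rho\xi\gamma)<\theta_0$, then $T$ and $G$ have completions that satisfy (11). The solutions of (1) are exactly the solutions of the completed problem with $u\in\operatorname{dom}T\cap\operatorname{dom}G$. If $H$ is infinite-dimensional, $\sqrt e$ cannot be replaced by a smaller number.*

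**Proof** Theorems 4.2 and 4.5 give the completions. They agree with $T$ and $G$ on the respective domains, which proves the statement about solutions.

For sharpness, take $p=S=I$, $N(x,y)=x-y$, $A\equiv G\equiv\{0\}$, and let $T$ be the second mapping of Theorem 4.3. With $\rho=1$ we have $\theta_0=\xi=1$ and $\gamma=e^{-1/2}$, and $\lambda\mu$ may be taken arbitrarily small. So the hypothesis holds for any given $c<\sqrt e$. However, every completion of $T$ has $\gamma\ge1$. For every $\rho$ and all valid constants, it follows that $\theta_0\le1-|1-\rho|\le\rho\le\rho\xi\gamma$. Thus (11) fails. □

## 5 Summary

The empty values of a closed-valued mapping that is Lipschitz on a nonempty subset of a Hilbert space can always be filled in, at a cost independent of the dimension. For convex values the optimal dimension-free cost is $\sqrt e$, against $\sqrt{8e}$ for general metric domains and $\sqrt2$ for a single point. In particular, a partially defined convex-valued contraction with constant $k$ on an infinite-dimensional Hilbert space is guaranteed to extend to a contraction exactly when $k<e^{-1/2}$.

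A completed problem may have additional solutions outside the original domains, and we make no claim that the completions can be computed efficiently. For arbitrary closed values we have not found the optimal factor, only the bounds $2.9$ and $6.6$.
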